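# An Adaptive Learning Model in Finite Games: Rest Points, Traps and an Exact Convergence Criterion for Two Players

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study players who choose the action with the highest payoff assessment and then update that assessment with a random weight. Funai (2013) gave two sufficient conditions for such players to end up at a strict Nash equilibrium. We assume that each initial assessment lies within the payoff range of its action, that ties are broken by inertia, and that the weights satisfy a mild regularity condition. We show that, in every finite game, play almost surely either stops at a *rest point* or is eventually confined to a *trap*, a configuration of tied payoffs. Both can be read off the payoff table. Players therefore end up at a strict equilibrium whenever there is no trap and every rest point is a strict equilibrium. This condition contains both earlier conditions. It is also necessary for almost sure convergence from all initial assessments in every two-player game, in every common interest game, and in every game in which no player can obtain the same payoff from two different actions. For general games with three or more players, we show that no condition on payoffs alone is both necessary and sufficient.

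**Keywords:** payoff assessment; learning; strict Nash equilibrium; almost sure convergence

---

## 1. Introduction

Some models of learning in games ask very little of the players. In the model of Sarin and Vahid [1] (SV, hereafter), a player need not know the payoff functions, or even that he has opponents. He keeps one number, an assessment, for each of his actions. He plays the action with the highest assessment and moves that assessment toward the payoff he receives. The model tracks laboratory data well [2,3], so it is natural to ask when it leads to equilibrium.

Funai [4] studies this question when the weight on the new payoff is random. His main theorem gives almost sure convergence to a strict Nash equilibrium in two cases: (i) at each non-equilibrium profile, some player earns less than another of his actions guarantees; or (ii) each player earns the same payoff at all non-equilibrium profiles. Outside these cases, the theorem does not say whether play converges.

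In this paper, we identify the obstacles to convergence in an arbitrary finite game. Throughout, initial assessments lie within the payoff ranges of their actions and ties are broken by inertia. The weights satisfy a regularity condition that is implied by a property used in the proof in [4].

There are two obstacles. First, play may stop at a profile that is not a strict equilibrium. We call the profiles at which it can stop rest points. Second, play may never stop. We show that it is then eventually confined to a structure that we call a trap (Theorem 1). Hence, if there is no trap and all rest points are strict equilibria, players end up at a strict equilibrium almost surely. Cases (i) and (ii) follow as a corollary.

Next, we show that this condition is necessary for convergence from all initial assessments in three classes of games. With any number of players, it is necessary in common interest games, and in games where no player can obtain the same payoff from two different actions (Corollary 2). It is also necessary in all two-player games, whatever their payoff ties (Theorem 2). The two-player case involves an unexpected way of failing. Both players may use their equilibrium actions infinitely often, and yet never use them in the same period.

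Lastly, we give a $2\times2\times2$ game in which convergence holds for one distribution of the weights and fails for another (Proposition 2). Thus no criterion based on payoffs alone extends Theorem 2 to all games with three or more players.

## 2. Literature Review

The closest work is Funai [4], whose model we adopt. We use two ideas from his proof. One is that an action which repeatedly earns too little is eventually discarded. The other is that random weights prevent players from always switching together. Earlier, Sarin [5] showed that SV learners in the prisoner's dilemma end up at mutual cooperation or mutual defection.

Conjeaud [6] studies greedy Q-learners with a constant learning rate in symmetric two-player social dilemmas. He observes that the second highest Q-value never increases, and uses this to bound long-run payoffs from below. The same observation is the starting point of our Lemma 1. Huck and Sarin [7] prove convergence in generic games for a related model of limited memory, and Corollary 2(i) is a counterpart of their result. Our main concern is games with payoff ties, which include case (ii) above and many coordination games.

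Other authors add noise to the choice rule. Leslie and Collins [8] and Cominetti, Melo and Sorin [9] study smoothed choice, and Xu and Zhao [10] study vanishing exploration. In our model, players never experiment.

Section 3 describes the model, and Section 4 gives the results for any number of players. Section 5 treats two-player games, and Section 6 gives the three-player example. Section 7 concludes. The longer proofs are in the Appendix.

## 3. General Games

There are $M\ge2$ players. Player $i$ has a finite action set $S^i$ with $|S^i|\ge2$ and a payoff function $u^i$. For $a\in S^i$, let

$$w^i(a)=\min_{s^{-i}}u^i(a,s^{-i}),\qquad \bar w^i(a)=\max_{s^{-i}}u^i(a,s^{-i}),\qquad v^i(a)=\max_{b\ne a}w^i(b).$$

Thus $v^i(a)$ is the most that an action other than $a$ guarantees. An action is *constant* if $w^i(a)=\bar w^i(a)$.

In period $n$, player $i$ has an assessment $Q_n^i(a)$ of each action $a$. As in [4], initial assessments are *admissible*: $Q_1^i(a)\in(w^i(a),\bar w^i(a))$ if $a$ is not constant, and $Q^i_1(a)=w^i(a)$ if it is.

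He chooses an action $s_n^i$ with the highest assessment. Ties are broken by inertia: he keeps his previous action if it is among the best, and otherwise picks one of the best uniformly at random. After the profile $s_n$ is played, the assessment of $a=s_n^i$ becomes

$$Q_{n+1}^i(a)=(1-\lambda_n^i(a))\,Q_n^i(a)+\lambda_n^i(a)\,u^i(s_n),$$

and his other assessments do not change. Admissibility is preserved by this rule. If each player's initial assessments are distinct, then almost surely no tie ever occurs, and the tie break rule is irrelevant.

The weights $\lambda_n^i(a)$ are independent across periods, players and actions. They are identically distributed across periods, with densities that are positive on $(0,1)$. Let $F_a^i$ be the distribution function of $1-\lambda_n^i(a)$. Unless stated otherwise, we assume:

**(R)** There is $\delta>0$ such that $\delta\le F_a^i(x/2)/F_a^i(x)\le1-\delta$ for all $i$, $a$ and $x\in(0,1]$.

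Every Beta distribution satisfies (R), including the uniform distribution. Condition (R) is not listed among the assumptions of [4], but the proof of the main theorem there uses the property $F(cx)/F(x)\to c$ as $x\to0$, which implies it.

Players *settle* if they play the same profile in all periods from some period on. The game has the *convergence property* if, from all admissible initial assessments, players almost surely settle on a strict Nash equilibrium.

We use Lévy's extension of the Borel–Cantelli lemma [11, Section 12.15]. It states that if $(\mathcal G_n)$ is a filtration and $E_n\in\mathcal G_n$, then, almost surely, infinitely many $E_n$ occur if and only if $\sum_n\Pr(E_{n+1}\mid\mathcal G_n)=\infty$.

## 4. Results

We first introduce the objects that describe long-run play. Take non-empty sets $A^i\subseteq S^i$, their product $A$, and real numbers $L=(L^i)_i$, which we call levels. Player $i$ is *active* if $|A^i|\ge2$. Assessments $Q$ *fit* $(A,L)$ if, for every $i$,

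$$Q^i(a)\le L^i\ \text{ for } a\notin A^i,\qquad Q^i(a)\ge L^i\ \text{ for } a\in A^i,$$

where the second inequality is strict if $i$ is active.

**Definition 1.** The pair $(A,L)$ is a *frame* if some admissible assessments fit it and, for each active player $i$, every action in $A^i$ yields exactly $L^i$ against some $s^{-i}\in S^{-i}$. A profile $s\in A$ is *acceptable* if $u^i(s)\ge L^i$ for all $i$. Player $i$ is *marginal* at $s$ if he is active and $u^i(s)=L^i$.

In a frame, $w^i(b)\le L^i$ holds both for $b\notin A^i$ and for every action $b$ of an active player. Hence every acceptable profile satisfies

$$u^i(s)\ge L^i\ge v^i(s^i)\quad\text{for all } i. \tag{1}$$

The fit also requires that

$$\text{every non-constant action } a \text{ with } w^i(a)\ge L^i \text{ belongs to } A^i. \tag{2}$$

**Definition 2.** A profile $s$ is a *rest point* if it is acceptable in some frame with $A=\{s\}$. A *box* is a frame in which every profile of $A$ is acceptable and has a marginal player.

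Given a set $J$ of active players and $s\in A$, we call $\prod_{j\in J}A^j\times\{s^{-J}\}$ a *face* with *free players* $J$. A face is *flat* if each free player is marginal at each of its profiles. In particular, single profiles ($J=\emptyset$) are flat faces.

**Definition 3.** A *trap* is a frame with $|A|\ge2$, together with a non-empty family $\mathcal K$ of faces that contains every subface of its members, such that:

- **(T1)** every profile in $\mathcal K$ is acceptable;
- **(T2)** if $X\in\mathcal K$ is flat, has free players $J$ and differs from $A$, then some player $j\notin J$ is marginal at some profile of $X$, and the face that contains $X$ and has free players $J\cup\{j\}$ belongs to $\mathcal K$.

These definitions do not involve the weights. They depend on each level only through its position among the player's payoffs, so they can be checked in finitely many steps.

**Proposition 1.**

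*(i) If $u^i(s)>v^i(s^i)$ for all $i$, then $s$ is a rest point. In particular, every strict Nash equilibrium is a rest point. For each rest point, there are initial assessments from which it is played forever with positive probability.*

*(ii) If the game has a box, then there are initial assessments from which, with positive probability, players never settle.*

*(iii) No trap contains a strict Nash equilibrium.*

*(iv) If each player's payoff is constant over the profiles of a trap, then $A\in\mathcal K$. Whenever $A\in\mathcal K$, the frame is a box.*

**Proof.** For the first claim in (i), take $L^i\in(v^i(s^i),u^i(s))$. Then $s^i$ has an admissible assessment above $L^i$, and every other action has one below $L^i$.

For the last claim in (i) and for (ii), start from assessments that fit the frame. With positive probability, $s_1\in A$. All profiles of $A$ are acceptable, so updating preserves the fit, and play stays in $A$. This completes (i). In a box, suppose that play stopped at $s$. Then the assessment of a marginal player's action would almost surely tend to his level. It would therefore fall below the assessment of another action in $A^i$, a contradiction.

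For (iii), apply (T2) to a single profile $s$ of the trap. Some player $j$ has $u^j(s)=L^j$, and all his deviations within $A^j$ are acceptable. So he has another action that earns at least $u^j(s)$.

For (iv), a player who is marginal at one profile of the trap is marginal at all of them. Start from a single profile and apply (T2) repeatedly. Each face obtained is flat, so the procedure can stop only at $A$. The last claim follows from (T1) and from (T2) applied to single profiles. □

Let $h_n^i$ be the highest assessment among the actions that player $i$ does not choose in period $n$. We say that the state $(Q_n,s_n)$ is *aligned* with a frame if:

- $s_n\in A$ and $Q_n$ fits the frame;
- for each active $i$, the assessments on $A^i$ are distinct, and no payoff of player $i$ lies in $(L^i,h_n^i]$.

The following lemma shows that a frame always emerges. It does not require (R).

**Lemma 1.** *The sequence $h_n^i$ is non-increasing. Let $L^i$ be its limit, and let $A^i$ be the set of actions that player $i$ uses infinitely often. Almost surely, $(A,L)$ is a frame and, from some period on, the state is aligned with it and the profile played is acceptable.*

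**Proof.** The number $h_n^i$ is the second highest assessment. Only a highest assessment is updated, so $h_{n+1}^i\le h_n^i$. A chosen action always has an assessment of at least $L^i$. Hence an action whose assessment falls below $L^i$ is never chosen again.

Fix a payoff $z$ of player $i$ and a rational $r>z$. Whenever he receives $z$, his updated assessment is below $r$ with conditional probability bounded away from zero. By Lévy's lemma, almost surely and for all such pairs $(z,r)$, receiving $z$ infinitely often implies infinitely many updated assessments below $r$. If $z<L^i$, take $r<L^i$. Each such update then removes an action for good, which can happen only finitely often. Thus all payoffs of player $i$ are eventually at least $L^i$.

An action outside $A^i$ eventually has a fixed assessment that is at most $h_n^i$ for all large $n$, and hence at most $L^i$. An action in $A^i$ always has an assessment of at least $L^i$.

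Now let $i$ be active. Since $h_n^i\downarrow L^i$, eventually no payoff lies in $(L^i,h_n^i]$. A switch after period $n$ requires $u^i(s_n)<h_n^i$. So at every sufficiently late switch, the payoff equals $L^i$ and the updated assessment exceeds $L^i$. Every action in $A^i$ is abandoned at such a switch. It therefore yields $L^i$, and its assessment stays above $L^i$ afterwards. Finally, an update that changes an assessment almost surely makes it different from the player's other assessments. So the assessments on $A^i$ are eventually distinct. □

We can now state the general result.

**Theorem 1.** *In any finite game, from any admissible initial assessments, almost surely one of the following holds:*

*(a) players settle on a rest point;*

*(b) the profiles played infinitely often are exactly the profiles of a trap.*

*In particular, if the game has no trap and every rest point is a strict Nash equilibrium, then it has the convergence property.*

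**Proof.** See Appendix A. □

The intuition is as follows. A player who has just switched has several assessments of comparable distance from his level. As long as he is marginal, he searches among his actions at random. Players who search together therefore visit a whole face. If the face is flat, they keep searching until an outsider switches. That outsider then joins the search, which gives (T2).

The two cases of Theorem 1 in [4] are now short consequences. In [4], all pure equilibria are assumed to be strict, and the exclusion of redundant actions ensures that one exists in case (ii).

**Corollary 1.** *The game has no trap, and all its rest points are strict Nash equilibria, if either:*

*(i) at every profile $s$ that is not a strict Nash equilibrium, $u^i(s)<v^i(s^i)$ for some $i$; or*

*(ii) there is a strict Nash equilibrium, and each player $i$ receives the same payoff $z^i$ at all profiles that are not strict Nash equilibria.*

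**Proof.** In case (i), inequality (1) shows that every acceptable profile of every frame is a strict equilibrium. The claim follows from Proposition 1(iii).

In case (ii), let $s^*$ be a strict equilibrium. A unilateral deviation from a strict equilibrium never leads to another one. So strict equilibria pay player $i$ more than $z^i$, and $s^{*i}$ is non-constant with $w^i(s^{*i})=z^i$. By (2), every frame with $L^i\le z^i$ for all $i$ has $s^*\in A$. This rules out a rest point that is not a strict equilibrium. By Proposition 1(iii), a trap would have constant payoffs $(z^i)_i$, so that $s^*\in A$. By Proposition 1(iv), it would then contain $s^*$, contradicting Proposition 1(iii). □

In the following two classes, the condition of Theorem 1 is exact for any number of players.

**Corollary 2.**

*(i) Suppose that no player can obtain the same payoff from two different actions, against any two profiles of his opponents. Then there is no trap and, even without (R), players settle almost surely. The game has the convergence property if and only if condition (i) of Corollary 1 holds.*

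*(ii) Suppose that all players have the same payoff function. Then the game has a trap if and only if it has a box. It has the convergence property if and only if it has no box and every rest point is a strict Nash equilibrium.*

**Proof.** (i) No frame has an active player. So there is no trap, and by Lemma 1 players settle on a rest point. The equality $u^i(s)=v^i(s^i)$ is impossible. By (1) and Proposition 1(i), the rest points are exactly the profiles with $u^i(s)>v^i(s^i)$ for all $i$, and each of them is a possible limit. The claim follows.

(ii) Every profile of a trap is acceptable and has a marginal player, so its common payoff is $\max_iL^i$. By Proposition 1(iv), the frame is a box. Conversely, a box implies a trap by Proposition 1(ii) and Theorem 1. The last claim follows from Theorem 1 and Proposition 1(i)–(ii). □

## 5. Two-Player Games

In this section, $M=2$. For $\{i,j\}=\{1,2\}$, we write $(a,b)$ for the profile in which $i$ plays $a$ and $j$ plays $b$. Besides boxes, exactly one further obstacle can prevent players from settling.

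**Definition 4.** A *cross* is a frame in which both players are active, together with non-empty sets $B^1\subseteq A^1$ and $B^2\subseteq A^2$, such that for $\{i,j\}=\{1,2\}$ and every $b\in B^j$:

- **(C1)** $(a,b)$ is acceptable for all $a\in A^i$;
- **(C2)** $u^i(a,b)>L^i$ for at least one $a\in A^i$, and every such $a$ satisfies $a\in B^i$ and $u^j(a,b)=L^j$.

A cross places no restriction on the profiles at which both players use actions outside $B^1$ and $B^2$. These may include strict equilibria.

**Theorem 2.** *In a two-player game, the following are equivalent:*

*(a) from all admissible initial assessments, players settle almost surely;*

*(b) the game has no trap;*

*(c) the game has neither a box nor a cross.*

*The game has the convergence property if and only if these conditions hold and every rest point is a strict Nash equilibrium. In particular, the convergence property is the same for all weights that satisfy (R).*

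**Proof.** Theorem 1 shows that (b) implies (a). Proposition 1(ii) and Appendix B show that (a) implies (c).

To see that (c) implies (b), take a trap. If $A\in\mathcal K$, its frame is a box. Suppose that $A\notin\mathcal K$. Then both players are active, since otherwise (T2) would extend a single profile to $A$. Let $B^j$ be the set of $b\in A^j$ such that the line $A^i\times\{b\}$ belongs to $\mathcal K$. By (T2), at least one such line exists. Condition (C1) follows from (T1).

No line in $\mathcal K$ is flat, since (T2) would extend it to $A$. So for each $b\in B^j$, there is $a\in A^i$ with $u^i(a,b)>L^i$. At any such profile, the marginal player given by (T2) must be $j$. Hence $u^j(a,b)=L^j$ and $a\in B^i$. This proves (C2) and shows that both $B^1$ and $B^2$ are non-empty.

The remaining claims follow from Theorem 1 and Proposition 1(i). □

As an example, consider the following game, where $z\in\{0,-1\}$:

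| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 1, 0 | 0, 1 | 0, 0 |
| **2** | 0, 1 | 1, 0 | 0, 0 |
| **3** | 0, $z$ | 0, 0 | 1, 1 |

The only pure equilibrium is $(3,3)$, and it is strict. Neither condition of Corollary 1 holds.

By (2), a player who is not active has a positive level, so he receives 1 at every acceptable profile. Hence $(3,3)$ is the only rest point, and both players are active in any box. Active players have level 0, and then $(3,3)\in A$ by (2). No one is marginal there, so there is no box.

If $z=0$, then $A^i=S^i$, $L^i=0$ and $B^i=\{1,2\}$ define a cross, and the convergence property fails. Note that at every non-equilibrium profile, some player receives exactly his maximin payoff. So the strict inequality in condition (i) of Corollary 1 cannot be weakened.

If $z=-1$, there is no cross. Column 1 violates (C1) and column 3 violates (C2), so we would need $B^2=\{2\}$. Then (C2) forces $2\in B^1$, which in turn forces $1\in B^2$. Hence players almost surely end up at $(3,3)$.

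## 6. Games with Three or More Players

With three players, two of them may become marginal at the same moment while neither is searching. Which of them switches first then depends on how fast they learn. Consider the following game, in which player 1 chooses the row, player 2 the column and player 3 the matrix:

| $s^3=0$ | 0 | 1 |
|---|---|---|
| **0** | 0, 0, 1 | 2, 2, 2 |
| **1** | 1, 1, 0 | 0, 1, 1 |

| $s^3=1$ | 0 | 1 |
|---|---|---|
| **0** | 1, 1, 0 | 1, 0, 1 |
| **1** | 1, 0, 1 | 0, 1, 1 |

We write profiles as strings $s^1s^2s^3$. The only pure equilibrium is $010$, and it is strict. Let all weights be uniform, except that $F_0^2(x)=x^\beta$. Condition (R) holds for every $\beta>0$.

**Proposition 2.** *This game has the convergence property if $\beta=1/2$, but not if $\beta=2$. Consequently, for each $M\ge3$, no condition on payoffs alone is necessary and sufficient for the convergence property in $M$-player games.*

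**Proof.** See Appendix C. □

## 7. Conclusions and Discussion

Under (R) and the inertia rule, we have shown that rest points and traps account for all long-run behaviour of SV learners in finite games. This gives a sufficient condition for convergence to a strict Nash equilibrium that contains both conditions of [4]. The condition is exact for two-player games, for common interest games, and for games without payoff ties across a player's own actions.

For the remaining games with three or more players, our condition is only sufficient. Proposition 2 shows that an exact criterion must involve the distributions of the weights, and we do not provide one. We also do not treat tie break rules without inertia when a player's initial assessments coincide.

## Appendix

### A. Proof of Theorem 1

*A.1. Reduction to an Aligned State*

Consider the frame of Lemma 1. The level of an active player is one of his finitely many payoffs. The level of any other player equals $h_n^i$ for all large $n$. So, for large $n$, the frame is determined by the state in period $n$ and one of finitely many further choices.

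By the Markov property, it therefore suffices to fix a frame and an aligned initial state, and to prove the theorem almost surely on the event

$$E=\{\text{all profiles played are acceptable, and every action in every } A^i \text{ is used infinitely often}\}.$$

If $|A|=1$, the single profile is a rest point. Assume from now on that $|A|\ge2$.

As long as the profiles played are acceptable, the state almost surely remains aligned, and only marginal players switch. Indeed, a player who is not active keeps his action by inertia. An active player who receives more than $L^i$ receives more than $h_n^i$.

For an active player, we call an assessment minus $L^i$ a *gap*. Let

$$x_n^i=Q_n^i(s_n^i)-L^i,\qquad c_n^i=\min_{m\le n}x_m^i.$$

Since $h_n^i$ is non-increasing, the gaps of all unchosen actions are at most $c_n^i$. We say that player $i$ is *searching* in period $n$ if $x_n^i=c_n^i$. A player who has just switched is searching. A player who is searching and marginal is still searching in the next period.

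*A.2. One-Period Transitions*

We use the method of deferred decisions: the assessment of an abandoned action is not revealed until the action is used again.

Let $\mu_m^i=1-\lambda_m^i(s_m^i)$. For active $i$ and $m<n$, call $\mu_m^i$ *hidden* in period $n$ if $s_m^i\neq s_n^i$ and the action $s_m^i$ is not used in periods $m+1,\dots,n$. Let $\mathcal G_n$ be generated by $s_1,\dots,s_n$ and the values $\mu_m^i$, $m<n$, that are not hidden. A revealed value stays revealed, so $(\mathcal G_n)$ is a filtration. The numbers $x_1^i,\dots,x_n^i$ are $\mathcal G_n$-measurable.

Call period $n$ *regular* if $s_1,\dots,s_n$ are acceptable and every active player has already abandoned each action in $A^i$ at least once. On $E$, all sufficiently late periods are regular. Put $\eta=\delta^{\max_i|S^i|}$.

**Lemma 2.** *In a regular period $n$, the players' transitions are independent given $\mathcal G_n$. For a marginal player $i$, let $\rho_n^i=F^i_{s_n^i}(c_n^i/x_n^i)$, which equals 1 if he is searching. Given $\mathcal G_n$:*

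*(a) he is searching in period $n+1$ with probability $\rho_n^i$, and so switches with probability at most $\rho_n^i$;*

*(b) for each $a\in A^i$, he plays $a$ and is searching in period $n+1$ with probability at least $\eta\rho_n^i$;*

*(c) he keeps his action with probability at least $\eta$;*

*(d) $c_{n+1}^i\le c_n^i/2$ with probability at least $\eta\rho_n^i$.*

**Proof.** Fix the history $s_1,\dots,s_n$. Let $a\in A^i$ be unchosen in period $n$, and let $m$ be the last period in which it was used. Player $i$ was marginal in period $m$, so the gap of $a$ is $H_a=x_m^i\mu_m^i$.

Up to a null set, the history occurs if and only if each chosen action has the highest assessment when it is chosen (with inertia for players who are not active). The gaps of the chosen actions depend only on revealed values. So the hidden value $\mu_m^i$ enters these conditions only through

$$x_m^i\mu_m^i<\min_{m<k\le n}x_k^i.$$

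When the history occurs, the right side equals $c_n^i$, because player $i$ is searching in period $m+1$. Each of these constraints involves only one hidden value. Hence, given $\mathcal G_n$, the hidden values are independent, and each has its original law conditioned on its own constraint. The weights of period $n$ are independent of them, which proves the first claim.

Write $c=c_n^i$. Since $c\le x_m^i$, condition (R) gives

$$\Pr(H_a<c/2\mid\mathcal G_n)=\frac{F_a^i\big(c/(2x_m^i)\big)}{F_a^i\big(c/x_m^i\big)}\in[\delta,1-\delta].$$

The updated gap of the current action is $Y=x_n^i\mu_n^i$. If $Y>c$, the player keeps his action and is not searching in period $n+1$. If $Y<c$, he is searching. This proves (a).

Given $Y<c$, condition (R) also places the probability of $Y<c/2$ in $[\delta,1-\delta]$. The $|A^i|$ gaps are then independent, and each lies in either half of $(0,c)$ with probability at least $\delta$. Placing the gap of $a$ alone in the upper half gives (b). Placing all gaps in the lower half gives (d). Finally, he keeps his action with probability at least $1-\rho_n^i+\eta\rho_n^i\ge\eta$, which is (c). □

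*A.3. Construction of the Trap*

Let $\mathcal K$ consist of the faces $X$ with the following property: for each $r\in X$, there are infinitely many periods in which $r$ is played and all free players of $X$ are searching. This family contains the subfaces of its members. On $E$, its profiles are exactly those played infinitely often, and (T1) holds.

To prove (T2), let $X\in\mathcal K$ be flat, with free players $J$ and $X\ne A$. Infinitely often, play is in $X$ with all of $J$ searching. Since $X$ is flat, these players keep searching as long as play stays in $X$. On $E$, play must leave $X$ each time, and it does so through a switch by a player outside $J$.

Hence there are $t\in X$ and $j\notin J$ such that, for infinitely many $n$, the event

$$D_n=\{n\text{ is regular},\ s_n=t,\ \text{all players in } J \text{ are searching}\}\in\mathcal G_n$$

occurs and $j$ switches after period $n$. In particular, $j$ is marginal at $t$. By Lemma 2(a) and Lévy's lemma,

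$$\sum_n\mathbf 1_{D_n}\,\rho_n^j=\infty.$$

Let $X'\supset X$ be the face with free players $J\cup\{j\}$, and let $r\in X'$. Apply Lemma 2(b) to the players in $J\cup\{j\}$, and Lemma 2(c) to the other marginal players. On $D_n$, the conditional probability that $s_{n+1}=r$ with all of $J\cup\{j\}$ searching is at least $\eta^M\rho_n^j$. By Lévy's lemma, this happens infinitely often.

There are finitely many choices of $(J,t,j,r)$, so these implications hold simultaneously almost surely. Thus $X'\in\mathcal K$, which proves (T2). □

### B. Proof That (a) Implies (c) in Theorem 2

By Proposition 1(ii), it remains to show that a cross gives a positive probability of never settling from some admissible initial assessments.

*B.1. Stages and Initial Assessments*

A *stage* begins at a profile $(a,b)$ with $b\in B^j$, $u^i(a,b)=L^i$ and $u^j(a,b)>L^j$. Such a profile exists by (C2). We call $i$ the *mover* and $j$ the *waiting player*.

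As long as $j$ keeps playing $b$, all profiles are acceptable by (C1). If the mover then reaches an action that pays him more than $L^i$, (C2) shows that a new stage begins with the roles reversed. Every completed stage contains a switch. So it suffices to show that, with positive probability, infinitely many stages are completed.

Choose $\Delta>0$ such that every payoff of a player $i$ that exceeds $L^i$ is at least $L^i+\Delta$. By Definition 1, every number in $(L^i,L^i+\Delta)$ is an admissible assessment for every action in $A^i$.

Put $q=(1-\eta/2)^{1/2}$. For a large integer $k_0$, put $\varepsilon=q^{k_0}<\Delta/2$. Start at a profile that begins a stage, with the following assessments:

- both chosen actions have gap $\Delta/2$;
- each other action $a\in A^i$ has gap $\varepsilon\mu$, where the $\mu$'s are independent with laws $F_a^i$;
- actions outside $A^i$ have admissible assessments of at most $L^i$.

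This state is almost surely aligned. We regard the $\mu$'s as hidden values from a period 0 with $x_0^i=\varepsilon$, so that $c_1^i=\varepsilon$. The proof of Lemma 2 then applies from period 1 on, as long as the profiles are acceptable. If players fail to settle with positive probability from this random start, then by Fubini's theorem they do so from some fixed admissible start.

*B.2. A Single Stage*

Number the stages $k=k_0,k_0+1,\dots$, and put

$$m=m_k=\lceil k^{1/4}\rceil,\qquad\theta_k=\tfrac{\Delta}{2}\,e^{-m_k^2}.$$

We say that stage $k$ *succeeds* if:

- **(S1)** at its start, $c^1$ and $c^2$ are both below $\theta_ke^{-m^2}$;
- **(S2)** it is completed without a switch by the waiting player, and his gap at the start of the next stage is at least $\theta_k$.

Let $N_k$ be the event that all stages before $k$ succeed. Since $\theta_k$ is non-increasing, on $N_k$ the mover starts stage $k$ with a gap of at least $\theta_k$.

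Suppose that $N_k$ and (S1) hold. The mover is not searching at the start of the stage. Let $T$ be the first later period in which he is searching. Before period $T$, the profile does not change and the mover is marginal, so $T<\infty$ almost surely. Consider the following four events.

1. *The mover's values of $\mu$ in the first $m$ periods of the stage all exceed $e^{-m}$.* By (R), $F_a^i(e^{-m})\le F_a^i(2^{-m})\le(1-\delta)^m$. So this fails with probability at most $m(1-\delta)^m$. If it holds, his gap after these $m$ updates is at least $\theta_ke^{-m^2}>c^i$. Thus the stage has more than $m$ periods before $T$.

2. *The waiting player has $\mu<1/2$ in one of these $m$ periods.* This fails with probability at most $(1-\delta)^m$. Before $T$, he receives at least $L^j+\Delta$ in every period of the stage. So if events 1 and 2 hold, his gap in period $T$ is at least $\Delta/2$.

3. *The waiting player's values of $1-\lambda^j_n(b)$ in periods $T,\dots,T+m-1$ all exceed $e^{-m}$.* This fails with probability at most $m(1-\delta)^m$. His payoffs during the stage are at least $L^j$. So if events 1–3 hold, his gap stays at least $\theta_k>c^j$ until period $T+m$ or the start of the next stage, whichever comes first. In particular, he does not switch during that time.

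4. *The next stage starts by period $T+m$.* From period $T$ on, the mover is searching as long as the stage lasts. By (C2) and Lemma 2(b), in each such period he moves to an action that pays more than $L^i$ against $b$ with conditional probability at least $\eta$. So the probability that events 1–3 hold and this one fails is at most $(1-\eta)^m$.

Together, the four events imply (S2). Hence

$$\Pr(N_k,\ \text{(S1) holds, (S2) fails})\le(2m_k+1)(1-\delta)^{m_k}+(1-\eta)^{m_k}. \tag{3}$$

*B.3. Summing over Stages*

On $N_k$ and (S1), Lemma 2(a) and (d) show that the mover's $c^i$ is at least halved in period $T$ with conditional probability at least $\eta$. Its conditional expectation therefore shrinks by a factor of at least $1-\eta/2=q^2$. Each player is the mover in every second stage, and $c^i$ never increases. By induction, the value of $c^i$ at the start of stage $k$ satisfies

$$\mathbb E\big[c^i\,\mathbf 1_{N_k}\big]\le q^{k_0}\,q^{2\lfloor(k-k_0)/2\rfloor}\le q^{k-1}.$$

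Markov's inequality gives

$$\Pr(N_k,\ \text{(S1) fails})\le\frac4\Delta\,q^{k-1}e^{2m_k^2}. \tag{4}$$

The right sides of (3) and (4) do not depend on $k_0$, and they are summable in $k$. For large $k_0$, their sum over $k\ge k_0$ is less than 1. With positive probability, all stages succeed. □

### C. Proof of Proposition 2

All assessments in this game are positive. Each player has an action whose best payoff is 1, so $h_n^i<1$. Thus a player who receives 1 or 2 does not switch, while a player who keeps receiving 0 eventually does.

It follows that $010$ is absorbing, and that $110$ leads to $010$. Otherwise, play follows the cycle

$$001\to000\to100\to101\to111\to011\to001.$$

The only branching occurs at $000$, where players 1 and 2 both receive 0. We call a stay at $000$ a *race*. Play remains on the cycle if player 1 switches strictly first, and otherwise it reaches $010$. By the Markov property, we may start at $001$.

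Let $y^i=-\log h^i$. Suppose that a player keeps receiving 0 from an action with $F(x)=x^\alpha$, starting from assessment $x$. Minus the logarithm of this assessment has independent exponential increments with rate $\alpha$. Hence the number of periods he needs in order to switch is

$$\tau^i=1+\mathrm{Poisson}\big(\alpha(y^i+\log x)\big).$$

By lack of memory, the switch increases $y^i$ by an exponential variable with rate $\alpha$, independent of $\tau^i$ and of the past. We may regard these increments as drawn in advance.

In each lap of the cycle, players 1 and 2 abandon each of their actions once. Let $B>0$ be the initial value of $y^2$. At the race that follows $k$ laps:

- $y^1$ is its initial value plus a sum of $2k$ exponential variables with rate 1;
- $y^2$ is $B$ plus a sum of $k$ exponential variables with rate 1 and $k$ with rate $\beta$.

In the period before the race, both players receive 1. So each enters the race with an assessment $x<2$ that is at least his weight in that period. For $\beta\le2$, the probability that this weight is below $e^{-t}$ is at most $2e^{-t}$.

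Now apply Chernoff bounds to the sums of exponential variables and to the Poisson variables. There are constants $C,\gamma>0$, independent of $k$ and $B$, such that the probability that this race takes place and violates one of

$$|\tau^1-2k|\le\frac{k+B}{5},\qquad\big|\tau^2-(1+\beta)k-\beta B\big|\le\frac{k+B}{5} \tag{5}$$

is at most $Ce^{-\gamma(k+B)}$.

If $\beta=1/2$, then (5) gives $\tau^2<\tau^1$ for all large $k$. So the probability of completing $k$ laps tends to zero, and players almost surely settle on $010$.

If $\beta=2$, then (5) gives $\tau^1<\tau^2$ for every $k$. Let player 2's unchosen action have the admissible initial assessment $e^{-B}$, with $B$ so large that $\sum_{k\ge0}Ce^{-\gamma(k+B)}<1$. Then play cycles forever with positive probability.

For $M>3$, add players who affect no one else, and whose two actions are constant with different payoffs. □
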